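\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite,hyperref}
\allowdisplaybreaks

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\MI}{\mathsf I}
\newcommand{\KL}{\mathsf D}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A dichotomy for log-determinant difference-of-convex programs\\ and a data-independent convergence rate for DCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

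\begin{document}
\maketitle

\begin{abstract}
Many problems in Gaussian network information theory minimize a signed sum of log-determinants over matrix intervals.
The type of such a program records the weight of each term and the variables it contains.
We determine all types for which the difference-of-convex algorithm (DCA) always converges to the global minimum.
This happens exactly when the convex terms correspond one-to-one to the variables and an explicit ratio $\rho$ of the weights is at most one.
For $\rho<1$, DCA contracts a Bregman distance to the optimum by the factor $\rho$ at every step, whatever the dimensions, the data and the starting point, and this factor is sharp.
For $\rho=1$ the error is $O(1/k)$.
All these programs have a convex dual, are solvable in polynomial time, and satisfy a Gaussian extremal inequality.
Every other type has non-global local minima, violates the extremal inequality, and is strongly NP-hard.
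For the two-receiver vector Gaussian broadcast channel with rate weight $\lambda\geq1$, $k$ steps of DCA from the origin give the optimal weighted sum rate with relative error at most $1/(\lambda+\cdots+\lambda^k)$, on every channel.
The same log-determinant program is NP-hard for each fixed rational $\lambda\in(0,1)$.
\end{abstract}

\section{Introduction}

We study difference-of-convex (DC) programs in symmetric matrices $X=(X_1,\ldots,X_p)$,
\begin{equation}\label{eq:prob}
\begin{array}{ll}
\text{minimize} & f(X)=g(X)-h(X)\\
\text{subject to} & X\in\cC=\{X \mid 0\preceq X_i\preceq C_i,\ i=1,\ldots,p\}.
\end{array}
\end{equation}
The convex functions $g=-\sum_{s\in\cG}\beta_s\ell_s$ and $h=-\sum_{j\in\cH}\lambda_j\ell_j$ are built from positive weights $\beta_s,\lambda_j$ and the terms
\[
\ell_t(X)=\log\det S_t(X)-\log\det\Sigma_t,\qquad
S_t(X)=\Sigma_t+\cA_t(X),\qquad
\cA_t(X)=\sum_{i\in\cV_t}A_{ti}X_iA_{ti}^T .
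\]
Here $\ell_t(X)/2$ is the mutual information between independent Gaussian inputs with covariances $X_i$ and a noisy linear observation of them.
For this reason \eqref{eq:prob} appears in the evaluation of broadcast capacity regions, secrecy capacities and entropy inequalities \cite{WSS06,LV07,LNY22,MOT21}.
The difference-of-convex algorithm (DCA) \cite{PL97} linearizes $h$ and iterates
\begin{equation}\label{eq:dca}
X^{(k+1)}\in\argmin_{X\in\cC}\big(g(X)-\ip{\nabla h(X^{(k)})}{X}\big).
\end{equation}

DCA is a local method, whereas a capacity is a global optimum.
Yao and Jiang \cite{YJ23} approached this gap through an extended Polyak--\L{}ojasiewicz (PL) condition, which they proposed for three families of log-determinant programs.
Their constants depend on the data in an unspecified way, yet their experiments needed only about 9 to 15 DCA iterations for matrices of order 500 and 1000.
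This raises two questions.
Which log-determinant programs does DCA solve globally?
And is there an iteration bound that does not deteriorate with the size and conditioning of the data?

We answer both questions in terms of the weights and the supports $\cV_t$.
DCA solves \eqref{eq:prob} for all data if and only if $g$ consists of one term $-\beta_i\ell(X_i)$ per variable and
\begin{equation}\label{eq:rho}
\rho:=\max_{j\in\cH}\ \frac1{\lambda_j}\sum_{i\in\cV_j}\beta_i\ \leq\ 1 .
\end{equation}
Under this condition, the iterates satisfy
\begin{equation}\label{eq:three}
f(X^{(k+1)})-f(Y)\ \leq\ \rho\,d_h(X^{(k)},Y)-d_h(X^{(k+1)},Y)\qquad\text{for all }Y\in\cC,
\end{equation}
where $d_h$ is the Bregman distance of $h$.
This holds although $f$ is in general nonconvex, and it involves no data-dependent constant.
In every other case the problem is strongly NP-hard, even with the weights and the number of variables fixed.
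So, unless $\mathrm P=\mathrm{NP}$, any choice of weights and supports that some efficient algorithm handles for all data is already handled by DCA.

Section~\ref{sec:back} fixes terminology and reviews earlier work.
Section~\ref{sec:main} states the classification and proves its positive half, and Section~\ref{sec:neg} proves the negative half.
Section~\ref{sec:app} applies the results to Gaussian channels.

\section{Background and related work}\label{sec:back}

All matrices are real, and $[p]=\{1,\ldots,p\}$.
We write $\ip{X}{Y}=\tr(X^TY)$, $\|X\|$ for the spectral norm, and $\|X\|_F$ for the Frobenius norm.
For tuples of matrices, inner products are summed and $\succeq$ is read componentwise.
Logarithms are natural and $\MI$ denotes mutual information.

\subsection{Types and instances}

A \emph{type} consists of the number $p\geq1$, disjoint finite sets $\cG$ and $\cH$, the weights, and nonempty supports $\cV_t\subseteq[p]$ for $t\in\cG\cup\cH$.
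An \emph{instance} of the type is a choice of dimensions, of arbitrary matrices $A_{ti}$ for $i\in\cV_t$, and of matrices $\Sigma_t\succ0$ and $C_i\succ0$.
We put $A_{ti}=0$ for $i\notin\cV_t$ and denote the optimal value by $f^\star$.

Each $\ell_t$ is monotone.
Hence a variable absent from $h$ can be fixed at $C_i$, and a variable absent from $g$ at $0$, and then absorbed into the matrices $\Sigma_t$.
We therefore require every variable to lie in at least one support from $\cG$ and one from $\cH$.

\begin{definition}
A type is \emph{separable} if the supports $\cV_s$, $s\in\cG$, are $\{1\},\ldots,\{p\}$, each occurring once.
We then write $s(i)$ for the term with support $\{i\}$, put $\beta_i=\beta_{s(i)}$, and define $\rho$ as in \eqref{eq:rho}.
A type is \emph{dominated} if it is separable and $\rho\leq1$.
\end{definition}

Our convergence results allow more general constraints.
A \emph{power constraint set} is a compact convex set $\cC$ of positive semidefinite tuples that contains a positive definite tuple and contains $Y$ whenever $0\preceq Y\preceq X\in\cC$.
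Examples are the set in \eqref{eq:prob} and the sets defined by sum-power or per-antenna constraints.

\subsection{DCA as alternating minimization}

Let $\omega(r)=r-1-\log r$, a nonnegative convex function with $\omega(1)=0$.
If $W$ is a product of two positive definite matrices, put
\[
\Omega(W)=\tr(W-I)-\log\det W .
\]
This is the sum of $\omega$ over the eigenvalues of $W$, so $\Omega(W)\geq0$.
For positive definite tuples $R=(R_j)_{j\in\cH}$ and $R'$, define
\begin{align*}
L(X,R)&=f(X)+\sum_j\lambda_j\Omega\big(R_jS_j(X)\big)
=g(X)+\sum_j\lambda_j\big(\tr(R_jS_j(X)-I)-\log\det(R_j\Sigma_j)\big),\\
d(R',R)&=\sum_j\lambda_j\Omega(R_j'R_j^{-1}).
\end{align*}
Let $R(X)=(S_j(X)^{-1})_{j\in\cH}$ and $d_h(X,Y)=h(X)-h(Y)-\ip{\nabla h(Y)}{X-Y}$.
Direct substitution gives
\begin{equation}\label{eq:ident}
d_h(X,Y)=d\big(R(Y),R(X)\big),\qquad L\big(X,R(Y)\big)=f(X)+d_h(X,Y).
\end{equation}
Thus \eqref{eq:dca} minimizes the convex function $L(\cdot,R(X^{(k)}))$ over $\cC$, and $f(X^{(k)})$ is nonincreasing.
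A point $X\in\cC$ is \emph{stationary} if $\ip{\nabla f(X)}{Y-X}\geq0$ for all $Y\in\cC$, or equivalently if it minimizes $L(\cdot,R(X))$.
The function
\[
\Phi(R)=\min_{X\in\cC}L(X,R)
\]
has minimum value $f^\star$ and is a form of Toland's dual \cite{Tol78}.
The dual of a DC program is again a DC program, and need not be convex.
This alternating formulation is standard; see \cite{LHW13} for wiretap channels.

\subsection{Global optimality and complexity}

Known global rates for DCA rest on PL-type conditions \cite{AdZ23,FFS23,YJ23} or on geodesic convexity \cite{WS23}.
Lau, Nair and Yao \cite{LNY22} proved uniqueness of the local optimum for three families of log-determinant programs by information-theoretic arguments.
Jiao et al.\ \cite{JGC25} used this result in their analysis of Blahut--Arimoto methods for the broadcast channel.
For the wiretap channel, there are globally convergent methods based on a minimax reformulation \cite{LC15,MOT21}, and global optimality of the KKT solution under a sum-power constraint is the subject of \cite{MKJ21}.
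We know of no earlier data-independent rate for DCA on these problems, and of no classification of types.

The closest statement to our rate is \cite[Proposition~1]{YJ23}, which asserts linear convergence for the broadcast problem.
Its proof assumes a positive lower bound on the distance between a normal vector of $\cC$ and the optimal normal vector, which fails when the two coincide.
We do not use that proposition, and we obtain its convergence claim by a different route.

Several of our tools are borrowed.
Absorbing a Lagrange multiplier into a noise covariance is the channel enhancement of Weingarten, Steinberg and Shamai \cite{WSS06}; see also \cite{LV07}.
We apply it to each DCA subproblem, and not only at an optimum of $f$.
Telescoping Bregman inequalities are familiar from relatively smooth convex optimization \cite{BBT17,LFN18} and from the Bregman view of DCA \cite{FFS23}, although in \eqref{eq:three} the iterates occupy the first argument of $d_h$.
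The stochastic step in Proposition~\ref{prop:ext} is Lehec's argument for the Brascamp--Lieb and entropy power inequalities \cite{Leh13}, in the setting of \cite{AJN22,ACZ22}.

Rate optimization is known to be NP-hard when the number of users or tones grows \cite{LZ08,RHL13}, and so is general quadratic optimization over orthogonal matrices \cite{Nem07}.
Our classification needs hardness for each fixed type that is not dominated, which calls for a more rigid reduction.

\section{The dichotomy and global convergence of DCA}\label{sec:main}

We say that an instance satisfies the \emph{extremal inequality} if
\begin{equation}\label{eq:ext}
\sum_{j\in\cH}\lambda_j\MI(x;y_j\mid u)-\sum_{s\in\cG}\beta_s\MI(x;y_s\mid u)\ \geq\ \tfrac12f^\star
\end{equation}
whenever the random vectors $x_1,\ldots,x_p$ are conditionally independent given a random variable $u$ and $(\Ex\,x_ix_i^T)_i\in\cC$.
Here $y_t=\sum_iA_{ti}x_i+z_t$, with $z_t\sim\mathcal N(0,\Sigma_t)$ independent of $(u,x)$.
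In words, neither non-Gaussian inputs nor time sharing improves on the best Gaussian input.

\begin{theorem}\label{thm:main}
The following properties of a type are equivalent.
\begin{itemize}
\item[(a)] The type is dominated.
\item[(b)] In every instance, every DCA sequence satisfies $f(X^{(k)})\to f^\star$.
\item[(c)] In every instance, every stationary point is a global minimizer.
\item[(d)] In every instance, every local minimizer is a global minimizer.
\item[(e)] Every instance satisfies the extremal inequality.
\end{itemize}
Now fix a type with rational weights and consider instances with rational data.
If the type is dominated, a point $X\in\cC$ with $f(X)\leq f^\star+\epsilon$ can be computed in time polynomial in the input length and $\log(1/\epsilon)$.
Otherwise, computing $f^\star$ to additive accuracy $\epsilon$ is NP-hard, even if all numerators and denominators in the data and in $\epsilon$ are written in unary.
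\end{theorem}

The implication (b)$\Rightarrow$(c) holds because the constant sequence at a stationary point is a DCA sequence, and (c)$\Rightarrow$(d) is immediate.
This section proves that (a) implies (b), (e) and polynomial-time solvability.
Section~\ref{sec:neg} proves that if (a) fails, then (d) and (e) fail and the problem is NP-hard.

\subsection{A comparison inequality for the subproblem}

Throughout this subsection the type is separable, $\cC$ is a power constraint set, $R$ is a positive definite tuple, and $X$ is any minimizer of $L(\cdot,R)$ over $\cC$.
Put
\[
Q_i=A_{s(i)i}^T\Sigma_{s(i)}^{-1}A_{s(i)i},\qquad P_i=\sum_j\lambda_jA_{ji}^TR_jA_{ji}.
\]
Then $\ell_{s(i)}(Y)=\log\det(I+Q_iY_i)$, and $L(Y,R)$ equals $g(Y)+\ip PY$ up to a constant.

\begin{lemma}\label{lem:enh}
There are matrices $\tilde Q_i\succeq Q_i$ such that
\[
K_i=I+\tilde Q_i^{1/2}X_i\tilde Q_i^{1/2},\qquad G_i=K_i^{-1/2}\tilde Q_i^{1/2},\qquad N_i=\beta_iG_i^TG_i-P_i
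\]
satisfy
\begin{equation}\label{eq:enh}
\log\det K_i=\ell_{s(i)}(X),\qquad N_i\succeq0,\qquad \ip N{Y-X}\leq0\quad\text{for all }Y\in\cC .
\end{equation}
Moreover, there are matrices $B_{ji}$ with
\begin{equation}\label{eq:B}
R_j^{1/2}A_{ji}=B_{ji}G_i,\qquad \sum_j\lambda_jB_{ji}^TB_{ji}\preceq\beta_iI,\qquad \sum_iB_{ji}B_{ji}^T\preceq\rho I .
\end{equation}
\end{lemma}

\begin{proof}
Let $\cK$ be the cone of positive semidefinite tuples.
Then $\cC=\cK\cap(\cC-\cK)$.
If $X^\circ\in\cC$ is positive definite, $X^\circ/2$ is interior to both sets, so the normal cone of $\cC$ at $X$ is the sum of their normal cones.
Every normal vector of $\cC-\cK$ at $X$ is positive semidefinite, since this set contains $X-\cK$.
Optimality of $X$ therefore gives
\[
\beta_i\big((I+Q_iX_i)^{-1}Q_i+M_i\big)=P_i+N_i
\]
for some $M_i,N_i\succeq0$ with $M_iX_i=0$ and $\ip N{Y-X}\leq0$ on $\cC$.
Set $\tilde Q_i=Q_i+M_i$.
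Then $\tilde Q_iX_i=Q_iX_i$, so $\log\det K_i=\ell_{s(i)}(X)$.
Since $(I+Q_iX_i)M_i=M_i$,
\[
G_i^TG_i=(I+\tilde Q_iX_i)^{-1}\tilde Q_i=(I+Q_iX_i)^{-1}Q_i+M_i .
\]
Hence the multiplier $N_i$ is the matrix in the statement, and \eqref{eq:enh} holds.

From $P_i\preceq\beta_iG_i^TG_i$ we get $\ker G_i\subseteq\ker A_{ji}$.
Define $B_{ji}=R_j^{1/2}A_{ji}G_i^\dagger$, where $G_i^\dagger$ is the pseudoinverse.
The first relation in \eqref{eq:B} follows, and
\[
\sum_j\lambda_jB_{ji}^TB_{ji}=(G_i^\dagger)^TP_iG_i^\dagger\preceq\beta_i(G_iG_i^\dagger)^T(G_iG_i^\dagger)\preceq\beta_iI .
\]
In particular $\|B_{ji}\|^2\leq\beta_i/\lambda_j$.
As $B_{ji}=0$ for $i\notin\cV_j$, summing over $i$ gives the third relation.
\end{proof}

The next result bounds how far the solution of one subproblem is from solving any other.

\begin{prop}\label{prop:key}
For all $Y\in\cC$ and all positive definite tuples $R'$,
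\[
L(X,R')\leq L(Y,R')+\rho\,d(R',R).
\]
\end{prop}

\begin{proof}
Let $D=Y-X$ and
\begin{equation}\label{eq:W}
W_i=I+G_iD_iG_i^T=K_i^{-1/2}\big(I+\tilde Q_i^{1/2}Y_i\tilde Q_i^{1/2}\big)K_i^{-1/2}\succ0 .
\end{equation}
By $\tilde Q_i\succeq Q_i$ and \eqref{eq:enh},
\[
\log\det W_i\geq\ell_{s(i)}(Y)-\ell_{s(i)}(X),\qquad
\sum_i\beta_i\tr(W_i-I)=\ip{P+N}D\leq\ip PD .
\]
Consequently
\begin{equation}\label{eq:growth}
L(Y,R)-L(X,R)=g(Y)-g(X)+\ip PD\geq\sum_i\beta_i\Omega(W_i).
\end{equation}

We next transfer this bound to the terms of $h$.
Define
\[
T_j=I+\rho^{-1}R_j^{1/2}\cA_j(D)R_j^{1/2}
=\Big(I-\rho^{-1}\sum_iB_{ji}B_{ji}^T\Big)+\rho^{-1}\sum_iB_{ji}W_iB_{ji}^T .
\]
By \eqref{eq:B}, for every unit vector $e$ the number $e^TT_je$ is a convex combination of $1$ and the eigenvalues of the matrices $W_i$.
Hence $T_j\succ0$, and Jensen's inequality gives
\[
\omega(e^TT_je)\leq\rho^{-1}\sum_ie^TB_{ji}\,\omega(W_i)\,B_{ji}^Te ,
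\]
where $\omega(W_i)\succeq0$ is defined spectrally.
Sum over an orthonormal eigenbasis of $T_j$, and then over $j$ with weights $\rho\lambda_j$.
Using \eqref{eq:B} again, we obtain
\begin{equation}\label{eq:jensen}
\rho\sum_j\lambda_j\Omega(T_j)\leq\sum_i\Big\langle\sum_j\lambda_jB_{ji}^TB_{ji},\,\omega(W_i)\Big\rangle\leq\sum_i\beta_i\Omega(W_i).
\end{equation}

Finally, let $U_j=R_j^{-1/2}R_j'R_j^{-1/2}$.
For positive definite $U$ and $T$, the definition of $\Omega$ gives $\Omega(UT)=\Omega(U)+\Omega(T)+\ip{U-I}{T-I}$.
With \eqref{eq:growth} and \eqref{eq:jensen}, this yields
\begin{align*}
L(Y,R')-L(X,R')&=L(Y,R)-L(X,R)+\sum_j\lambda_j\ip{R_j'-R_j}{\cA_j(D)}\\
&\geq\rho\sum_j\lambda_j\big(\Omega(T_j)+\ip{U_j-I}{T_j-I}\big)\\
&=\rho\sum_j\lambda_j\big(\Omega(U_jT_j)-\Omega(U_j)\big)\ \geq\ -\rho\,d(R',R).\qedhere
\end{align*}
\end{proof}

\subsection{Convergence at a data-independent rate}

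\begin{theorem}\label{thm:rate}
Let the type be dominated, let $\cC$ be any power constraint set, and let $X^\star$ be any global minimizer.
Every DCA sequence with $X^{(0)}\in\cC$ satisfies \eqref{eq:three}.
In particular, for $k\geq1$,
\begin{equation}\label{eq:rate}
d_h(X^{(k)},X^\star)\leq\rho^kd_h(X^{(0)},X^\star),\qquad
f(X^{(k)})-f^\star\leq\frac{d_h(X^{(0)},X^\star)}{\rho^{-1}+\rho^{-2}+\cdots+\rho^{-k}} .
\end{equation}
If $X^{(0)}=0$, then $d_h(X^{(0)},X^\star)\leq\sum_j\lambda_j\ell_j(X^\star)$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:key} with $R=R(X^{(k)})$, $X=X^{(k+1)}$ and $R'=R(Y)$.
By \eqref{eq:ident}, the result is \eqref{eq:three}.
For $Y=X^\star$ the left side of \eqref{eq:three} is nonnegative, which gives the first bound.
Multiplying the inequality for step $r$ by $\rho^{-r}$ and summing gives
\[
\sum_{r=1}^k\rho^{-r}\big(f(X^{(r)})-f^\star\big)\leq d_h(X^{(0)},X^\star).
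\]
The second bound follows because $f(X^{(r)})$ is nonincreasing.
For the last claim,
\[
d_h(0,X^\star)=\sum_j\lambda_j\big(\tr(S_j(X^\star)^{-1}\Sigma_j-I)+\ell_j(X^\star)\big),
\]
and each trace is nonpositive because $\Sigma_j\preceq S_j(X^\star)$.
\end{proof}

\paragraph{Sharpness.}
The factor $\rho$ cannot be lowered for any dominated type.
Choose $j$ attaining the maximum in \eqref{eq:rho}.
With scalar variables and all unneeded $A_{ti}$ equal to zero, we obtain the instance
\[
f(x)=-\sum_{i\in\cV_j}\beta_i\log(1+x_i/\beta_i)+\lambda_j\log\Big(1+\sum_{i\in\cV_j}x_i/\lambda_j\Big),\qquad 0\leq x_i\leq\beta_ir_0 .
\]
The origin is stationary, hence optimal.
At the point $x(r)=(\beta_ir)_i$ with $0\leq r\leq r_0$,
\[
f(x(r))=\lambda_j\big(\log(1+\rho r)-\rho\log(1+r)\big),\qquad
d_h(x(r),0)=\lambda_j\big(\rho r-\log(1+\rho r)\big).
\]
One DCA step maps $x(r)$ to $x(\rho r)$, so \eqref{eq:three} holds with equality for $Y=0$.
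As $r=r_0\to\infty$, the ratio $d_h(x(\rho^kr),0)/d_h(x(r),0)$ tends to $\rho^k$.

For $\rho<1$ we also have $f(x(\rho r))/f(x(r))\to1$.
Thus the optimality gap does not shrink by a data-independent factor in each single step.
In particular, the PL condition of \cite{YJ23}, which implies such a decrease, cannot hold with a data-independent constant.

\subsection{Convexity of the dual and polynomial-time solvability}

\begin{prop}\label{prop:poly}
For a dominated type, $\Phi$ is convex.
With rational weights and data, an $\epsilon$-minimizer of \eqref{eq:prob} can be computed in time polynomial in the input length and $\log(1/\epsilon)$.
\end{prop}

\begin{proof}
Let $X$ minimize $L(\cdot,R)$.
Minimizing over $Y$ in Proposition~\ref{prop:key} gives
\[
\Phi(R')\geq L(X,R')-\rho\,d(R',R)
=\Phi(R)+\sum_j\lambda_j\ip{S_j(X)-R_j^{-1}}{R_j'-R_j}+(1-\rho)\,d(R',R).
\]
So $\Phi$ has a supporting affine function at every point, and is convex.

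We use the following consequence of the ellipsoid method, applied to a truncated epigraph \cite[\S4.3]{GLS88}.
Suppose a convex body has a polynomial-time membership test and is given with an inner and an outer ball.
Suppose a convex function on it has a known Lipschitz constant and can be evaluated to accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$.
Then a rational $\epsilon$-minimizer in the body can be found in time polynomial in the input length and $\log(1/\epsilon)$.

Compute an integer $\kappa\geq2$ of polynomial bit length with $\kappa^{-1}I\preceq\Sigma_t\preceq S_t(C)\preceq\kappa I$ for all $t$.
The body $\mathcal R=\{R\mid\kappa^{-1}I\preceq R_j\preceq\kappa I\}$ contains $R(X^\star)$, so $\min_{\mathcal R}\Phi=f^\star$.
On $\cC\times\mathcal R$ the function $L$ has a Lipschitz constant of polynomial bit length, and $\Phi$ inherits it.
The quoted result, applied to $L(\cdot,R)$ on $\cC$, evaluates $\Phi(R)$ in polynomial time.
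Applied to $\Phi$ on $\mathcal R$, it then finds $R$ with $\Phi(R)\leq f^\star+\epsilon/2$.
An $\epsilon/2$-minimizer $X$ of $L(\cdot,R)$ satisfies $f(X)\leq L(X,R)\leq f^\star+\epsilon$.
\end{proof}

\subsection{Optimality of Gaussian inputs}

Let $\KL(v)$ be the relative entropy of a random vector $v$ with respect to the standard Gaussian law.
We use F\"ollmer's representation, as given in \cite{Leh13}.
If $b$ is a standard Brownian motion on a filtered probability space and $a$ is an adapted drift, then
\begin{equation}\label{eq:follmer}
\KL\Big(b(1)+\int_0^1a(r)\,dr\Big)\leq\frac12\,\Ex\int_0^1\|a(r)\|_2^2\,dr .
\end{equation}
Moreover, every centered law with finite $\KL$ has a representation of this form for which equality holds and $\Ex\,a(r)=0$ for almost every $r$.

\begin{prop}\label{prop:ext}
For a dominated type and any power constraint set, \eqref{eq:ext} holds.
\end{prop}

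\begin{proof}
A global minimizer $X$ is stationary, so Lemma~\ref{lem:enh} applies with $R=R(X)$.
First let $x_1,\ldots,x_p$ be independent and centered, with covariances $Y_i$ that need not be feasible, and put $D=Y-X$.
With independent standard Gaussian vectors $\xi_i$ and $\zeta_j$, define
\[
v_i=G_ix_i+K_i^{-1/2}\xi_i,\qquad w_j=\sum_iB_{ji}v_i+E_j\zeta_j,\qquad E_j=\Big(I-\sum_iB_{ji}B_{ji}^T\Big)^{1/2}.
\]
The square root exists because $\rho\leq1$.

Since $\tilde Q_i\succeq Q_i$, we have $\Sigma_{s(i)}^{-1/2}A_{s(i)i}=\Theta_i\tilde Q_i^{1/2}$ with $\|\Theta_i\|\leq1$.
So $y_{s(i)}$ can be simulated from $v_i$ by a linear map and additional noise, and $\MI(x;y_{s(i)})\leq\MI(x;v_i)$.
Next, $I-K_i^{-1}=G_iX_iG_i^T$.
By \eqref{eq:B}, $w_j$ therefore equals $R_j^{1/2}\sum_iA_{ji}x_i$ plus independent Gaussian noise with covariance
\[
I-R_j^{1/2}\cA_j(X)R_j^{1/2}=R_j^{1/2}\Sigma_jR_j^{1/2}.
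\]
Hence $\MI(x;y_j)=\MI(x;w_j)$.

If $v$ is a linear function of $x$ plus independent centered Gaussian noise of covariance $\Gamma\succ0$, then $\KL(v)$ is finite and $2\MI(x;v)=\tr(\cov v-I)-\log\det\Gamma-2\KL(v)$.
The covariance of $v_i$ is the matrix $W_i$ in \eqref{eq:W}, so
\begin{align*}
2\MI(x;v_i)&=\ell_{s(i)}(X)+\ip{G_i^TG_i}{D_i}-2\KL(v_i),\\
2\MI(x;w_j)&=\ell_j(X)+\ip{R_j}{\cA_j(D)}-2\KL(w_j).
\end{align*}
It follows that
\begin{equation}\label{eq:extproof}
2\sum_j\lambda_j\MI(x;y_j)-2\sum_i\beta_i\MI(x;y_{s(i)})
\geq f^\star-\ip ND+2\Big(\sum_i\beta_i\KL(v_i)-\sum_j\lambda_j\KL(w_j)\Big).
\end{equation}

Take independent representations $(b_i,a_i)$ of the $v_i$ with equality in \eqref{eq:follmer} and centered drifts, and further independent Brownian motions $b_j'$.
Then $w_j$ is represented by the standard Brownian motion $\sum_iB_{ji}b_i+E_jb_j'$ and the drift $\sum_iB_{ji}a_i$.
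The cross terms between different drifts have mean zero, so \eqref{eq:follmer} and \eqref{eq:B} give
\[
\sum_j\lambda_j\KL(w_j)\leq\frac12\sum_{i,j}\lambda_j\,\Ex\int_0^1\|B_{ji}a_i(r)\|_2^2\,dr\leq\sum_i\beta_i\KL(v_i).
\]
Thus the right side of \eqref{eq:extproof} is at least $f^\star-\ip N{Y-X}$.

In the general case, apply this bound to the centered conditional laws given $u$, and average.
The averaged conditional covariances satisfy $0\preceq\bar Y_i\preceq\Ex\,x_ix_i^T$.
Hence $\bar Y\in\cC$ and $\ip N{\bar Y-X}\leq0$.
\end{proof}

\section{Hardness of the remaining types}\label{sec:neg}

On a small constraint set, $f$ is close to a quadratic function.
We show that every type that is not dominated can reproduce one particular hard quadratic problem in this way.

\subsection{A farthest-point problem}

Let $\Lambda=\diag(1,2,\ldots,n)$.
For an $n\times n$ matrix $Z$, put $|Z|^2=\tr(\Lambda Z\Lambda Z^T)=\sum_{a,b}ab\,Z_{ab}^2$.
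For symmetric $T$, define
\[
\nu(T)=\max_{\|Y\|\leq1}|Y-T|^2,\qquad \nu_{\rm s}(T)=\max_{\|Y\|\leq1,\ Y=Y^T}|Y-T|^2 .
\]

\begin{lemma}\label{lem:cut}
Consider a simple graph on $[n]$ with adjacency matrix $E$ and maximum cut size $\chi$.
Put $\eta=1/(16n^5)$, $T_{ab}=-\eta|a-b|E_{ab}/(2ab)$, and $\nu_0=|I|^2+|T|^2$.
Then $\|T\|\leq1$ and
\[
\nu_0+\eta^2(\chi-\tfrac14)\leq\nu_{\rm s}(T)\leq\nu(T)\leq\nu_0+\eta^2(\chi+\tfrac14).
\]
\end{lemma}

\begin{proof}
The entries of $T$ are at most $\eta$ in absolute value, so $\|T\|\leq1$.
For an orthogonal matrix $Y$, let $F_{ab}=|a-b|Y_{ab}$.
The rows and columns of $Y$ are unit vectors and $2ab=a^2+b^2-(a-b)^2$.
Therefore
\begin{equation}\label{eq:psi}
\Psi(Y):=|Y-T|^2-\nu_0=\eta\ip EF-\tfrac12\|F\|_F^2 .
\end{equation}

\emph{Upper bound.}
The extreme points of the spectral norm ball are the orthogonal matrices, so $\nu(T)$ is attained at an orthogonal $Y$.
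From $\Psi(Y)\geq\Psi(I)=0$ we get $\|F\|_F\leq\theta:=2n\eta<1$.
Write $Y=J+Z$, where $J$ is a diagonal sign matrix with $J_{aa}Y_{aa}\geq0$.
The off-diagonal part of $Z$ has Frobenius norm at most $\theta$, and $|Z_{aa}|\leq1-Y_{aa}^2=\sum_{b\neq a}Y_{ab}^2$.
Hence $\|Z\|_F^2\leq\theta^2+\theta^4\leq2\theta^2$.

Orthogonality gives $JZ+Z^TJ=-Z^TZ$.
So $|Y_{ab}+Y_{ba}|\leq2\theta^2$ whenever $a\neq b$ and $J_{aa}=J_{bb}$.
An edge not cut by $J$ thus contributes at most $2\eta n\theta^2=8n^3\eta^3$ to \eqref{eq:psi}.
A cut edge contributes at most $\eta^2$, because $\eta r-r^2/2\leq\eta^2/2$ for all $r$.
Non-edges contribute at most zero.
Therefore $\Psi(Y)\leq\eta^2\chi+4n^5\eta^3=\eta^2(\chi+\frac14)$.

\emph{Lower bound.}
Let $J$ be the diagonal sign matrix of a maximum cut, and $E'$ the adjacency matrix of the cut edges.
Put $Z_{ab}=\eta E'_{ab}/|a-b|$ for $a\neq b$, and $Z_{aa}=0$.
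Then $JZ+ZJ=0$, so $(J+Z)^2=I+Z^2$.
The matrix $Y=(J+Z)(I+Z^2)^{-1/2}$ is symmetric and orthogonal, and
\[
\|Y-J-Z\|_F=\|(I+Z^2)^{1/2}-I\|_F\leq\tfrac12\|Z\|_F^2\leq\tfrac12n^2\eta^2 .
\]
Hence $F=\eta E'+F'$ with $\|F'\|_F\leq\frac12n^3\eta^2$, and
\[
\Psi(Y)=\eta^2\chi+\eta\ip{E-E'}{F'}-\tfrac12\|F'\|_F^2\geq\eta^2\chi-\tfrac12n^4\eta^3-\tfrac18n^6\eta^4\geq\eta^2(\chi-\tfrac14).\qedhere
\]
\end{proof}

\subsection{Three obstructions}

Fix a type that is not dominated.
At least one of the following cases occurs.
\begin{enumerate}
\item Some support $\cV_s$, $s\in\cG$, contains two variables.
\item There are $j\in\cH$, a set $\mathcal I\subseteq\cV_j$, and distinct terms $s(i)\in\cG$ for $i\in\mathcal I$, such that $i\in\cV_{s(i)}$ and $\sum_{i\in\mathcal I}\beta_{s(i)}>\lambda_j$.
\item Some variable lies in the supports of distinct $s_1,s_2\in\cG$ and of some $j\in\cH$, with $\beta_{s_1},\beta_{s_2}\leq\lambda_j$.
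\end{enumerate}
Indeed, a variable that lies in two supports from $\cG$ gives case~3, or case~2 with $|\mathcal I|=1$.
If there is no such variable and case~1 fails, the type is separable with $\rho>1$, which is case~2.

Given a symmetric $n\times n$ matrix $T$ with $\|T\|\leq1$ and a small $\delta>0$, we build an instance as follows.
The variables and terms named below are called \emph{active}.
All other $A_{ti}$ vanish, and the inactive $C_i$ and $\Sigma_t$ equal the scalar $1$.
Each active variable is an affine function of a symmetric matrix of norm at most one, and $Y$ denotes the tuple of these matrices.
For each active term $t$ we specify $\cA_t$ and an affine function $Z_t(Y)$ such that $\delta Z_t-\cA_t(X)$ is constant.
We then choose $\Sigma_t$ so that
\begin{equation}\label{eq:S}
S_t(X)=c_t\Lambda^{-1}+\delta Z_t ,
\end{equation}
where $c_t$ is the weight of $t$.
For a term of order $2n$, replace $\Lambda$ by $\Lambda\oplus\Lambda$, both here and in $|\cdot|$.
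With sums over active terms, define
\[
q(Y)=\sum_{s\in\cG}\beta_s^{-1}|Z_s|^2-\sum_{j\in\cH}\lambda_j^{-1}|Z_j|^2 .
\]

\paragraph{Case 1.}
Call the two variables $1$ and $2$, and choose $j_1,j_2\in\cH$ with $a\in\cV_{j_a}$.
Take $C_1=C_2=2\delta I$, $X_1=\delta(I+Y_1)$ and $X_2=\delta(I-Y_2)$.
Let $\cA_s(X)=X_1+X_2$, $\cA_{j_a}(X)=X_a$, and
\[
Z_s=Y_1-Y_2,\qquad Z_{j_1}=Y_1-T,\qquad Z_{j_2}=T-Y_2 .
\]
If $j_1=j_2$, this single term is the direct sum of the two blocks.
Then
\begin{equation}\label{eq:q1}
q\geq-\lambda_{j_1}^{-1}|Y_1-T|^2-\lambda_{j_2}^{-1}|Y_2-T|^2,
\end{equation}
with equality if $Y_1=Y_2$.
Hence $\min q=-\gamma\nu_{\rm s}(T)$, where $\gamma=\lambda_{j_1}^{-1}+\lambda_{j_2}^{-1}$.

\paragraph{Case 2.}
Write $\beta_i=\beta_{s(i)}$ and $\beta=\sum_{i\in\mathcal I}\beta_i$.
For $i\in\mathcal I$, take $C_i=2\delta\beta_iI$ and $X_i=\delta\beta_i(I+Y_i)$, and put $\bar Y=\sum_i\beta_iY_i/\beta$.
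Let $\cA_{s(i)}(X)=X_i$, $\cA_j(X)=\sum_{i\in\mathcal I}X_i$, and
\[
Z_{s(i)}=\beta_i(Y_i-T),\qquad Z_j=\beta(\bar Y-T).
\]
By convexity of $|\cdot|^2$,
\begin{equation}\label{eq:q2}
q\geq-\gamma|\bar Y-T|^2,\qquad\gamma=\beta^2/\lambda_j-\beta>0,
\end{equation}
with equality if all $Y_i$ coincide.
Hence $\min q=-\gamma\nu_{\rm s}(T)$.

\paragraph{Case 3.}
The active variable has order $2n$, with $C=2\delta I$ and $X=\delta(I+Y)$.
In $n\times n$ blocks, let $\cA_{s_a}(X)=X_{aa}$, $\cA_j(X)=X$, and
\[
Z_{s_1}=Y_{11},\qquad Z_{s_2}=Y_{22},\qquad Z_j=Y-\begin{bmatrix}0&T\\T&0\end{bmatrix}.
\]
With $\gamma=2/\lambda_j$,
\begin{equation}\label{eq:q3}
q=\sum_{a=1}^2(\beta_{s_a}^{-1}-\lambda_j^{-1})|Y_{aa}|^2-\gamma|Y_{12}-T|^2\geq-\gamma|Y_{12}-T|^2 .
\end{equation}
We always have $\|Y_{12}\|\leq1$, and every such block is feasible with $Y_{11}=Y_{22}=0$.
Hence $\min q=-\gamma\nu(T)$.

\medskip
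We now compare $f$ with $q$.
Implied constants depend only on the type.
We have $\|Z_t\|=O(1)$ on the feasible set, so $\delta c_t^{-1}\Lambda^{1/2}Z_t\Lambda^{1/2}$ has at most $2n$ eigenvalues, each of size $O(n\delta)$.
If $n\delta$ is below a suitable constant, then $\Sigma_t=S_t(0)\succ0$, and Taylor expansion of \eqref{eq:S} gives
\[
c_t\log\det S_t(X)=c_t\log\det(c_t\Lambda^{-1})+\delta\tr(\Lambda Z_t)-\frac{\delta^2}{2c_t}|Z_t|^2+O(n^4\delta^3).
\]
In all three cases $\sum_s\tr(\Lambda Z_s)=\sum_j\tr(\Lambda Z_j)$, so the first-order terms cancel in $f$.
Uniformly on $\cC$,
\begin{equation}\label{eq:expand}
f(X)=f_0+\tfrac12\delta^2q(Y)+O(n^4\delta^3),
\end{equation}
where $f_0$ is the signed sum of the constants $c_t\log\big(\det(c_t\Lambda^{-1})/\det\Sigma_t\big)$.

\subsection{Completion of the proof of Theorem~\ref{thm:main}}

\begin{prop}\label{prop:neg}
A type that is not dominated has an instance with a non-global local minimizer and an instance that violates \eqref{eq:ext}.
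If its weights are rational, it is NP-hard in the sense of Theorem~\ref{thm:main}.
\end{prop}

\begin{proof}
\emph{Hardness.}
Given a graph, take $T$ and $\eta$ from Lemma~\ref{lem:cut}.
Let $\delta=1/(Mn^{14})$ and $\epsilon=\gamma\delta^2\eta^2/32$.
For a large integer $M$ depending only on the type, the error in \eqref{eq:expand} is at most $\epsilon$.
The lemma then gives
\[
\Big|\frac{2(f_0-f^\star)}{\gamma\delta^2\eta^2}-\frac{\nu_0}{\eta^2}-\chi\Big|\leq\frac14+\frac1{16}.
\]
The number $f_0$ can be computed to accuracy $\epsilon$ in polynomial time.
An estimate of $f^\star$ to accuracy $\epsilon$ therefore determines $\chi$ to within $7/16$, and hence exactly.
The numerators and denominators of $\epsilon$ and of all data entries are polynomially bounded in $n$.
The claim follows from the NP-hardness of unweighted maximum cut \cite{GJS76}.

\emph{A non-global local minimizer.}
Take $n=1$ and $T=1/2$.
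Let $Y^\circ$ be the point with all $Y_i=1$ in cases 1 and 2, and the matrix with $Y_{12}=1$ and $Y_{11}=Y_{22}=0$ in case~3.
Then $q(Y^\circ)=-\gamma/4$, whereas $\min q=-9\gamma/4$.

Let $\mathcal B$ be the set of feasible $Y$ within distance $1/2$ of $Y^\circ$ in the entrywise maximum norm.
By \eqref{eq:q1}--\eqref{eq:q3}, $Y^\circ$ is the only minimizer of $q$ on $\mathcal B$.
In case~3 this uses the fact that $Y_{12}=1$ and $\|Y\|\leq1$ force $Y_{11}=Y_{22}=0$.
By \eqref{eq:expand}, $2(f-f_0)/\delta^2\to q$ uniformly as $\delta\to0$.
For small $\delta$, a minimizer of $f$ on $\mathcal B$ therefore lies at distance less than $1/2$ from $Y^\circ$ and has value greater than $f^\star$.
It is a local minimizer that is not global.

\emph{Failure of the extremal inequality.}
Take $n=1$ and $T=0$, so that $q$ is a quadratic form with $q(Y^\circ)=-\gamma$.
Replace each active $Z_j$, $j\in\cH$, by $Z_j+\tau I$.
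For fixed $\tau$, the expansion \eqref{eq:expand} holds uniformly on bounded sets of $Y$ as $\delta\to0$, with a new $f_0$ and with $q$ replaced by
\[
q_\tau=q-2\tau\sum_j\lambda_j^{-1}\tr Z_j .
\]
Up to a constant, the last sum is a combination of $\tr X_i/\delta$, over all active $i$, with positive coefficients.
On the feasible set, $q$ is Lipschitz and $\tr(C_i-X_i)\geq\|C_i-X_i\|$.
We can therefore fix $\tau$, independent of $\delta$, so that $q_\tau$ is minimized at the point $Y^C$ corresponding to $X=C$.

The points $Y^C\pm Y^\circ$ correspond to positive definite tuples $X^\pm$ with average $C$, and the average of $q_\tau$ over these two points is $q_\tau(Y^C)-\gamma$.
Hence $\frac12(f(X^+)+f(X^-))<f^\star$ for small $\delta$.
Let $u$ be a fair random sign and, given $u$, let $x_i\sim\mathcal N(0,X_i^u)$ be independent.
Then $\Ex\,x_ix_i^T=C_i$, and the left side of \eqref{eq:ext} equals $\frac14(f(X^+)+f(X^-))<\frac12f^\star$.
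\end{proof}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:rate} and Propositions~\ref{prop:poly}, \ref{prop:ext} and~\ref{prop:neg}.

\section{Application to Gaussian channels}\label{sec:app}

\subsection{Broadcast channel with private messages}

The first application in \cite{YJ23} is the problem
\begin{equation}\label{eq:bc}
\begin{array}{ll}
\text{minimize} & -\log\det(X+\Sigma_1)+\lambda\log\det(X+\Sigma_2)\\
\text{subject to} & 0\preceq X\preceq C .
\end{array}
\end{equation}
Up to a constant, its objective is $f=-\ell_1+\lambda\ell_2$, with $\ell_a(X)=\log\det(I+\Sigma_a^{-1}X)$.
A feasible $X$ achieves the weighted sum rate
\[
\mathsf R(X)=\tfrac12\ell_1(X)+\tfrac\lambda2\big(\ell_2(C)-\ell_2(X)\big)=\tfrac12\big(\lambda\ell_2(C)-f(X)\big).
\]
For $\lambda\geq1$, its maximum $\mathsf R^\star$ is the support function of the capacity region in the direction $(1,\lambda)$ \cite{WSS06,GN14}.

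\begin{prop}
For $\lambda\geq1$, DCA for \eqref{eq:bc} with $X^{(0)}=0$ satisfies
\[
\mathsf R(X^{(k)})\geq\Big(1-\frac1{\lambda+\lambda^2+\cdots+\lambda^k}\Big)\mathsf R^\star .
\]
For $\lambda>1$, the minimizer is unique and DCA converges to it linearly from every feasible point.
For each fixed rational $\lambda\in(0,1)$, problem \eqref{eq:bc} is strongly NP-hard.
\end{prop}

\begin{proof}
The type is separable with $\rho=1/\lambda$.
For $\lambda\geq1$, Theorem~\ref{thm:rate} gives $d_h(0,X^\star)\leq\lambda\ell_2(C)=2\mathsf R(0)\leq2\mathsf R^\star$, and the first claim follows from \eqref{eq:rate}.
Here $h$ is strongly convex on $\cC$.
For $\lambda>1$, \eqref{eq:rate} thus shows that $X^{(k)}$ converges linearly to every minimizer, so there is only one.
For $\lambda<1$, the instances built in case~2 have the form \eqref{eq:bc}.
\end{proof}

For example, when $\lambda=2$, ten DCA steps leave a relative error of at most $1/2046$, for any number of antennas and any signal-to-noise ratio.

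\subsection{Wiretap channels and several receivers}

The multi-antenna wiretap problem has one variable and $f=-\ell_1+\ell_2$, with arbitrary channel matrices, so $\rho=1$.
Theorem~\ref{thm:rate} shows that DCA started at the origin satisfies
\[
f(X^{(k)})-f^\star\leq\ell_2(X^\star)/k .
\]
This holds for every power constraint set and needs no degradedness or rank assumption.
It gives a global rate for the alternating method of \cite{LHW13}, which coincides with DCA.

The classification also treats the two kinds of receivers very differently.
With one variable, the objective $-\ell_0+\sum_j\lambda_j\ell_j$ is dominated exactly when every $\lambda_j\geq1$, however many such terms there are.
In contrast, $-\beta_1\ell_1-\beta_2\ell_2+\lambda\ell_3$ is NP-hard for all fixed positive rational weights.
For $p$ separate links with weights $\beta_i$ and a common eavesdropper with weight $\lambda$, the threshold is $\lambda=\sum_i\beta_i$.

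\subsection{Programs outside the classification}

Theorem~\ref{thm:main} quantifies over all data of a type, so special subfamilies of a hard type can still be tractable.
It does not cover the other two applications in \cite{YJ23}.
The generalized Brascamp--Lieb problem has no noise in the terms of $g$.
The common-message problem repeats the same noise matrices in different terms and has a coupled constraint.

A condition on the weights is needed in the common-message problem as well.
In the notation of \cite{YJ23}, take scalar data $\Sigma_1=1$, $\Sigma_2=3$, $C=9$ and weights $\alpha=1$, $\beta=2$, $\lambda=4$.
The problem is to minimize
\[
-2\log(x+y+3)+\log(x+y+1)-\log(x+1)+4\log(x+3)
\]
over $x,y\geq0$ with $x+y\leq9$.
The gradient at the origin is $(2/3,1/3)$, so DCA started there does not move.
The value at $(0,9)$ is smaller by $\log(8/5)$.
Thus \cite[Proposition~3]{YJ23} does not hold on its whole stated parameter range.
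The example does not affect the weights that arise from the capacity region in \cite{GN14}, for which $\beta<\alpha$.

\section{Conclusions}

For the log-determinant programs \eqref{eq:prob}, one condition on the weights and supports decides global convergence of DCA, absence of non-global local minima, optimality of Gaussian inputs and, unless $\mathrm P=\mathrm{NP}$, polynomial-time solvability.
Under this condition the Toland dual is convex, and DCA satisfies the sharp inequality \eqref{eq:three}, whose only constant is a ratio of the weights.
Our DCA bounds assume that the subproblems are solved exactly.
It remains open to obtain equally sharp bounds for inexact solvers, and to classify programs in which different terms share their data.

\end{document}
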